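# Optimal One-Pass Approximation Ratios for Sum of Radii Clustering and Its Fair and Matroid Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum of Radii (SoR) asks for $k$ balls of least total radius that cover $n$ points of a metric space. Chen, Xu, Xu, and Zhang obtained ratio $2+\varepsilon$ for SoR, and $3+\varepsilon$ for Fair SoR and Matroid SoR, by trying a number of guesses exponential in $k$. We show that 2 and 3 are exactly the thresholds for small-memory algorithms that read the data once, and that memory polynomial in $k$ suffices to approach them.

For all fixed $\varepsilon,\eta>0$, we give randomized one-pass algorithms for insertion-only streams in general metrics. They achieve ratio $2+\varepsilon$ for SoR with a summary of $O(k^{1+\eta})$ words, ratio $3+\varepsilon$ for Fair SoR on $m$ groups with $O(mk^{1+\eta})$ words, and ratio $3+\varepsilon$ for Matroid SoR with $O(k^{2+\eta})$ words. Extracting a solution takes time polynomial in $k$ for SoR and $k^{O(k)}$ time for the variants. Conversely, a one-pass algorithm that reports centers and radii needs $\Omega(n)$ bits to beat 2 for SoR or 3 for the variants.

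## Introduction

Clustering is often applied to data too large to store. The points must then be examined as they arrive, and the clusters must be recovered from a small summary. For any clustering objective, one wants to know how much quality this costs and how large the summary has to be.

We study these questions for Sum of Radii (SoR), in which each of $k$ balls pays its own radius. The offline problem is now well understood. The 3.504-approximation of Charikar and Panigrahy (2004) was improved to 3.389 by Friggstad and Jamshidian (2022) and to $3+\varepsilon$ by Buchem et al. (2024). Grandoni, Gupta, and Yadav (2026) then found a randomized polynomial-time approximation scheme, and Feng et al. (2027) found a deterministic one. These algorithms have access to the whole metric.

For $k$-center, one pass suffices for ratio $2+\varepsilon$ with $O_\varepsilon(k)$ stored points (McCutchen and Khuller 2008; Guha 2009). The algorithms guess the common radius $r$ and open a ball of radius about $2r$ at each uncovered point. Chen et al. (2024) use the same covering rule in their offline $(2+\varepsilon)$-approximation for SoR, but they must guess a separate radius for every ball. Running all their guesses in parallel on a stream takes memory exponential in $k$.

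Known algorithms for large inputs lose much more than a factor of 2. Charikar and Panigrahy (2004) give an incremental constant-factor algorithm that uses $O(k)$ clusters. Bateni et al. (2023) maintain a $(13.008+\varepsilon)$-approximation under insertions and deletions, storing all the points. Taziki and Vakilian (2026) obtain an $O(\log n)$-approximation in $\tilde O(nk+k^3)$ time.

We show that the exponentially many guesses can be replaced by a summary of size nearly linear in $k$, with no loss in the ratio.

## Related Work

Quotas on the number of centers from each demographic group were studied for $k$-center by Kleindessner, Awasthi, and Morgenstern (2019). They are a special case of a matroid constraint. For SoR under these constraints, Inamdar and Varadarajan (2020) obtained ratio $9+\varepsilon$ and Chen et al. (2024) obtained $3+\varepsilon$, both offline and in time exponential in $k$. Gadekar (2026) extended the fair result to outliers and other norms.

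In one pass, Kale (2019) gives a $(7+\varepsilon)$-approximation for matroid center, and Guo et al. (2026) give a 5-approximation for fair $k$-center. We are not aware of earlier one-pass results for Fair SoR or Matroid SoR.

Several of our ingredients come from earlier work:

- Covering with guessed radii is the algorithm of Chen et al. (2024).
- Opening balls of random radius at uncovered points appears in the online algorithm of Fotakis and Koutris (2014).
- Exponentially distributed radii, which rarely cut small sets, are used by Bartal (1996).
- Randomly shifted, widely spaced scales and the local sparsity of optimal solutions are used by Grandoni, Gupta, and Yadav (2026).
- We estimate the optimum by the doubling method of Charikar et al. (2004), and we keep independent sets near pivots as Kale (2019) does.

The new part is a recursion of constant depth that confines the guessing to neighborhoods where only a constant number of radii matter, and that can be built in one pass.

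## Problems and Our Contributions

Let $(X,d)$ be a metric space on $n$ points, and let $B(c,r)=\{x\in X:d(c,x)\le r\}$. A ball is always specified by its center $c\in X$ and its radius $r$. A *cover* is a set of balls with distinct centers whose union is $X$. Its *cost* is the sum of its radii. Whenever a construction produces two balls with the same center, we keep the larger.

**Definition 1.** *(SoR) Find a cheapest cover with at most $k$ balls.*

**Definition 2.** *(FairSoR) The points are divided into groups $X_1,\dots,X_m$, with quotas $k_1,\dots,k_m$ that sum to $k$. Find a cheapest cover with at most $k_j$ centers in each $X_j$.*

**Definition 3.** *(MatSoR) Given a matroid of rank $k\ge1$ on $X$, find a cheapest cover whose centers are independent.*

Chen et al. (2024) require the quotas to be met exactly. This can be arranged by storing $k_j$ points of each group and adding balls of radius zero. We call a cover *feasible* if it obeys the relevant constraint, and we write OPT for the optimal cost.

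The points arrive one at a time, in an arbitrary order fixed before the algorithm makes its random choices. A *word* holds one point or one real number. Arithmetic, sampling, and computing the distance between two stored points have unit cost. The matroid is given by an independence oracle for stored points. The algorithm knows $k$ and the quotas, but neither $n$ nor any bound on the distances. It must output both centers and radii.

| Problem | Chen et al. (2024), offline | Our one-pass ratio | Words in the summary | Ratio needing $\Omega(n)$ bits |
|---|---|---|---|---|
| SoR | $2+\varepsilon$ | $2+\varepsilon$ | $O(k^{1+\eta})$ | below 2 |
| FairSoR | $3+\varepsilon$ | $3+\varepsilon$ | $O(mk^{1+\eta})$ | below 3 |
| MatSoR | $3+\varepsilon$ | $3+\varepsilon$ | $O(k^{2+\eta})$ | below 3 |

Table 1: Results for fixed $\varepsilon,\eta>0$.

**Our Results.** Theorems 1–5 establish Table 1. The algorithms always return a feasible cover, and they meet the stated ratio with probability at least $2/3$. Taking the cheapest of several independent outputs therefore amplifies this probability. The memory bounds for SoR and MatSoR are close to the lower bounds of $k$ points and $\Omega(k^2)$ bits, respectively. We also obtain an offline $(2+\varepsilon)$-approximation for SoR in time $O(nk^{1+\eta})+k^{O(\log(1/\varepsilon))}$.

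All time and memory bounds hide factors that depend on $\varepsilon$ and $\eta$, and these factors are very large. The constants in error terms $O(\varepsilon)$ are absolute.

## Sum of Radii

At each uncovered point we open a ball with a heavy-tailed random radius. Such a ball may be a large constant factor too big, so we cluster the points it absorbs again. Only a constant number of optimal clusters near the ball are comparable to it in size. For those clusters we can afford to try all guesses, and for the smaller ones we draw random radii again. We will show that each cluster causes at most two recursive calls in expectation, and that constant depth therefore suffices.

Everything up to Lemma 6 applies to all three problems. Let $0<\varepsilon\le1/4$ and $0<\eta\le1$. Until Theorem 1, assume that we know a number $\Lambda>0$ with $\mathrm{OPT}\le2\Lambda$, and put $\lambda=\varepsilon\Lambda/k$.

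For the analysis, fix a feasible cover $\{B(c_i,r_i)\}$ that minimizes $\sum_i(2r_i+\lambda)$. Write $D_i=2r_i+\lambda$ and $D=\sum_iD_i$. Then

$$D\le2\,\mathrm{OPT}+\varepsilon\Lambda\le5\Lambda. \tag{1}$$

Partition $X$ into *clusters* $Q_i$ with $c_i\in Q_i\subseteq B(c_i,r_i)$. The diameter of $Q_i$ is at most $D_i$.

### Random radii

Choose an integer $\Gamma\ge16$ so large that, with $K=\Gamma^{1+\eta}$,

$$\Gamma^\eta\ge2,\qquad \Gamma\ge9\ln K,\qquad \frac{3+\ln(5\ln K)}{\ln\Gamma}+\frac{16}{\Gamma}\le\varepsilon. \tag{2}$$

Set

$$W=\lceil2/\eta\rceil,\qquad h=\Gamma^{W+1},\qquad N=\lceil24h\Gamma K^{W+2}\rceil,\qquad L=\lceil\log_\Gamma(5k/\varepsilon)\rceil+W.$$

Of these four parameters, only $L$ depends on $k$.

Draw $U$ uniformly from $[0,1)$, and define the *scales* $s_j=\lambda\Gamma^{j+U}$ for integers $j$. The *level* of cluster $Q_i$ is the integer $t_i$ with $s_{t_i-1}<D_i\le s_{t_i}$. We have $0\le t_i\le L-W$, and $\log_\Gamma(s_{t_i}/D_i)$ is uniform on $[0,1)$.

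A *draw* is a random variable $Z\ge0$ with $\Pr[Z\ge z]=K^{-z}$. Its *level* is $J=\lfloor Z\rfloor$, and its radius is

$$R(Z)=s_J(1+Z-J)\in[s_J,2s_J).$$

A ball *cuts* a set if it meets the set without containing it.

**Lemma 1.** *Fix $U$, a point $x$, a cluster $Q_i$, and $j\ge0$. The ball $b=B(x,R(Z))$ satisfies*

$$\Pr[J=j,\ b\text{ cuts }Q_i]\le\frac{2D_i\ln K}{s_j}\,\Pr[J\in\{j,j+1\},\ b\text{ meets }Q_i].$$

*Proof.* If no ball of level $j$ at $x$ meets $Q_i$, the left side is zero. Otherwise let $z\in[j,j+1)$ be least with $R(z)\ge d(x,Q_i)$. A cut at level $j$ requires $z\le Z<z+D_i/s_j$, which has probability at most $K^{-z}D_i\ln K/s_j$. The event on the right is $z\le Z<j+2$, which has probability at least $K^{-z}/2$. □

### The sketch

The sketch is a tree of *runs*. Each run receives a subsequence of the stream and keeps a list of balls, whose centers are its *pivots*. A run has a depth in $\{0,\dots,h-1\}$ and a *threshold* $\theta$.

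The root has depth 0 and threshold $\infty$. Every other run also has a *label vector* $a\in\{0,1,\dots,\Gamma^{W+2}\}^N$. Let $H$ be the number of label vectors, which is a constant.

When a point $x$ arrives, we sample independent draws $Z_{x,0},\dots,Z_{x,h-1}$ and call Algorithm 1 on the root. All runs of the same depth use the same draw.

**Algorithm 1: Insert$(u,x)$, for a run $u$ with depth $\ell$, threshold $\theta$, and labels $a$**

```
if u has halted then return
if no ball of u contains x then
    x becomes a pivot of u, with level J = floor(Z[x,ℓ])
    x is "marked" if J ≥ θ
    if x is the y-th marked pivot of u and a[y] > 0 then
        open the guessed ball B(x, a[y]·s_θ)
    else
        open the random ball B(x, R(Z[x,ℓ])), of level J
        if ℓ < h−1 and J ≤ L then
            give this ball one child run per label vector,
            each with depth ℓ+1 and threshold J−W−2
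b ← the oldest ball of u that contains x      // b "absorbs" x
for every child run u' of b do Insert(u', x)
if u is not the root and has N marked pivots
        or at least N·K^θ pivots then halt u
```

A halted run keeps its balls. The *trace* of $x$ is the set of all balls that absorb it. A point visits at most $T=hH^h$ runs, so its trace has constant size. We store every distinct trace, together with one point that has that trace.

A ball $B(z,\rho)$ *dominates* $B(p,R)$ if $d(z,p)+R\le\rho$. A set of balls is *certified* if every stored trace contains a ball dominated by one of them. This can be checked from the sketch alone.

**Observation 1.** *A certified set of balls covers $X$.*

*Proof.* A point lies in every ball of its trace, and domination implies containment. □

In all probability calculations we first fix $U$. We then reveal the draws by increasing depth, and within each depth in order of arrival. The input of a run is determined by the draws of smaller depth. Whether $x$ becomes a pivot of a run of depth $\ell$ is determined before $Z_{x,\ell}$ is revealed. Hence an inequality for a single draw can be summed, in expectation, over pivots.

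**Lemma 2.** *With probability at least $5/6$, the sketch occupies $k^{1+\eta}\log^{O(1)}(2k)$ words, up to a constant factor.*

*Proof.* Let $M_\ell$ be the number of balls of depth $\ell$, and let $M=\sum_\ell M_\ell$. A pivot of the root in $Q_i$ has level at least $t_i$ with probability $K^{-t_i}$, and its ball then contains $Q_i$. Thus

$$\mathbb E M_0\le\sum_iK^{t_i}\le\sum_i(\Gamma D_i/\lambda)^{1+\eta}\le(5\Gamma k/\varepsilon)^{1+\eta}.$$

Each child run of a ball of level $J$ has at most $NK^J$ balls. Also $\mathbb E[K^J\mathbf 1_{J\le L}]\le L+1$. It follows that $\mathbb EM_{\ell+1}\le HN(L+1)\,\mathbb EM_\ell$. Since $h$ is constant, $\mathbb EM$ obeys the claimed bound. By Markov's inequality, so does $M$, with probability at least $11/12$.

It remains to count traces. Let $q=\lceil C\log(2k)\rceil$ for a large constant $C$. Call a random ball of level $j$ with pivot $p$ *crowded* if its run later has more than $q$ pivots of level at least $j$ in $B(p,8s_j)$.

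Each such later pivot has level above $j$ with conditional probability $1/K$. A run has at most $N$ guessed balls. So among any $N+1$ of these pivots with level above $j$, one opens a random ball of radius at least $16s_j$. After that, the run has no further pivot in $B(p,8s_j)$. A ball is therefore crowded with conditional probability at most $\Pr[\mathrm{Bin}(q,1/K)\le N]$.

A pivot has level above $q$ with probability at most $K^{-q}$. Since $\mathbb EM$ is polynomial in $k$, we can choose $C$ so that, with probability at least $11/12$, no ball is crowded and no pivot has level above $q$.

Assume this, and consider a trace whose smallest ball has pivot $p$. Every random ball of level $j$ in the trace has its pivot within $4s_j$ of $p$. Any one run has at most $q+1$ random balls of level $j$ with pivots that close to $p$, since otherwise the oldest would be crowded.

So, given the smallest ball, each visited run offers at most $A=N+(q+1)^2$ choices for the absorbing ball, or else has halted. The runs visited next are determined by these choices. Hence there are at most $M(A+1)^T$ traces. □

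### The correct guesses

We now describe an *ideal execution*, which knows the clusters and uses the same draws as the sketch. In a run with threshold $\theta$, call $Q_i$ *small* if $t_i\le\theta$ and *large* otherwise.

An ideal run follows Algorithm 1, except that it never halts and chooses its labels as it goes. A marked pivot in a large cluster $Q_i$ gets label $\lceil D_i/s_\theta\rceil$. Every other marked pivot gets label 0.

A random ball of an ideal run, with level $j$ and pivot in $Q_i$, is called

- *light* if it meets some cluster of level greater than $j$;
- *oversized* if it is not light and $j\ge t_i+W$;
- *regular* otherwise, in which case $t_i\le j<t_i+W$.

The root is an ideal run. Each regular ball of level $j$ and depth below $h-1$ passes the points it absorbs to one ideal child run, with threshold $j-W-2$. Other balls have no ideal children.

**Observation 2.** *In an ideal run with threshold $\theta$:*

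1. *Every label is at most $\Gamma^{W+2}$. A guessed ball with pivot in $Q_i$ contains $Q_i$ and has radius at most $D_i+s_{t_i-1}$.*
2. *Regular and oversized balls have their pivots in small clusters.*
3. *If the run is the child of a ball of level $j$, its regular balls have level at most $j-3$.*

*Proof.* Every cluster that meets a regular ball of level $j$ has $D_i\le s_j=\Gamma^{W+2}s_\theta$, where $\theta$ is the threshold of its child. A large cluster has $s_\theta\le s_{t_i-1}$. These facts give the first claim.

A random ball with pivot in a large cluster $Q_i$ has level below $\theta<t_i$, so it is light. This gives the second claim. Consequently a regular ball has level at most $\theta+W-1=j-3$. □

An ideal child run *overflows* if it reaches one of the two halting limits of Algorithm 1.

**Lemma 3.** *Given $U$ and all draws of smaller depth, an ideal child run overflows with probability at most $1/h$.*

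*Proof.* Let its parent ball have level $j$, and let $S$ index the clusters that meet this ball. All of them have $D_i\le s_j$. One ball of radius $5.5s_j$, placed at any one of their centers, covers them all. Using it in place of their reference balls preserves feasibility. Minimality of the reference cover therefore gives

$$\sum_{i\in S}D_i\le11s_j+\lambda\le12s_j.$$

A pivot in $Q_i$ of level at least $t_i$ opens a ball containing $Q_i$, whether that ball is random or guessed. So the expected number of pivots is at most

$$\sum_{i\in S}K^{t_i}\le K^j\sum_{i\in S}\frac{s_{t_i}}{s_j}\le12\Gamma K^j\le\frac{NK^\theta}{2h}.$$

Each pivot is marked with probability at most $K^{-\theta}$, so the expected number of marked pivots is at most $N/(2h)$. Apply Markov's inequality to both counts. □

For the next two lemmas, fix a cluster $Q_i$ and write $t=t_i$. A ball of an ideal run is a *hit* if all of the following hold:

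- its pivot lies in a small cluster;
- its level is at least $t$;
- it meets $Q_i$;
- no earlier hit of the same run contains $Q_i$.

Thus a run has at most one hit that does not cut $Q_i$. Pivots in small clusters always open random balls, so Lemma 1 applies to their draws.

The *$i$-runs* are the root and, recursively, the ideal children of regular hits of $i$-runs. A regular ball that absorbs a point of $Q_i$ is a hit, because no older ball contains that point. Hence every ideal run that receives a point of $Q_i$ is an $i$-run.

Let $\chi_i=1$ if some hit of an $i$-run cuts $Q_i$, and let $\chi_i=0$ otherwise.

**Lemma 4.** *Given $U$, we have $\Pr[\chi_i=1]\le5D_i\ln K/s_t$. If $\chi_i=0$, at most one guessed ball of the ideal execution has its pivot in $Q_i$.*

*Proof.* Reveal draws until the first hit of an $i$-run that cuts $Q_i$, or to the end if there is none. The hits of $i$-runs revealed in this way form a chain, with at most one per depth. All but the last are regular. By Observation 2, at most two of them have level in $\{j,j+1\}$, for any $j$.

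Sum Lemma 1 over the revealed draws that could produce these hits. The first cut has level $j$ with probability at most $4D_i\ln K/s_j$. Summing over $j\ge t$ proves the first claim.

If $\chi_i=0$, the $i$-runs form a chain. Take the shallowest one that has a guessed ball $b$ with pivot in $Q_i$. Since $b$ contains $Q_i$, this run has only one such ball. Its hit, if any, also contains $Q_i$. That hit must be younger than $b$, since the pivot of $b$ was uncovered on arrival. So the hit absorbs no point of $Q_i$, and no deeper run receives one. □

**Lemma 5.** *The expected total radius of the regular balls is at most $4\Gamma^WD$. The expected total radius of the oversized balls is at most $8D/\Gamma$.*

*Proof.* Call an $i$-run *high* if its threshold is at least $t$. By Observation 2, thresholds decrease with depth, so the high $i$-runs form a subtree containing the root. A regular hit has a high child only if its level is at least $t+W+2$.

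Call a hit of a high $i$-run an *own hit* if its pivot is in $Q_i$. Every regular or oversized ball with pivot in $Q_i$ is an own hit. We first show that the expected number of own hits is at most 2.

In one high $i$-run, let $Y$ count the hits of level at least $t+W+2$ that cut $Q_i$. The run has at most $Y+1$ hits of such levels. Lemma 1 therefore gives $\mathbb EY\le\gamma(\mathbb EY+1)$, where

$$\gamma=\sum_{j\ge t+W+2}\frac{2D_i\ln K}{s_j}\le\frac{3\ln K}{h\Gamma}\le\frac12.$$

Thus $\mathbb EY\le2\gamma$, conditionally on all draws of smaller depth.

Let $n_\ell$ count the high $i$-runs of depth $\ell$, and let $o_\ell$ count their own hits. An own hit contains $Q_i$. It has no high child, because it is regular only if its level is below $t+W$. So the single non-cutting hit of a run contributes at most one to $n_{\ell+1}+o_\ell$. Hence

$$\mathbb E[n_{\ell+1}+o_\ell]\le(1+2\gamma)\,\mathbb En_\ell.$$

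By induction and (2), $\mathbb E\sum_\ell o_\ell\le(1+2\gamma)^h\le e^{2/3}<2$.

A regular own hit has radius below $2s_{t+W-1}\le2\Gamma^WD_i$. Summing over $i$ gives the first bound.

For the second bound, a pivot in $Q_i$ of a high $i$-run produces an own hit exactly when $J\ge t$. Its draw satisfies

$$\mathbb E[R(Z)\mathbf 1_{J\ge t+W}]\le2s_tK^{-t}\sum_{y\ge W}\Gamma^{-\eta y}\le4s_tK^{-t}\Gamma^{-2}\le\frac{4D_i}{\Gamma}\Pr[J\ge t].$$

Sum over these pivots, and then over $i$. □

The next lemma is the main property of the sketch. It finds the whole stream absorbed by at most one ball of nearly the correct radius per cluster, together with balls that are negligible on average.

**Lemma 6.** *There are random numbers $e_i\ge0$ with $\mathbb E\sum_ie_i\le\varepsilon D$, and a set $\mathcal T$ of balls of the sketch, with the following properties.*

1. *Every point is absorbed by a ball of $\mathcal T$.*
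2. *Each ball of $\mathcal T$ is assigned to a cluster that it meets.*
3. *At most one ball assigned to $Q_i$ is its **main** ball. It has its pivot in $Q_i$ and radius at most $D_i+e_i$. All other balls assigned to $Q_i$ are **minor** and have radius at most $e_i$.*

*Proof.* In the ideal execution, choose the depth $\ell^*\in\{0,\dots,h-1\}$ whose regular balls have the least total radius. Call a ball *spare* if it is oversized, or regular of depth $\ell^*$, or regular with an overflowing child. By Lemmas 3 and 5, the expected total radius of the spare balls is at most

$$\frac{8D}{\Gamma}+\frac{4\Gamma^WD}{h}+\frac{4\Gamma^WD}{h}=\frac{16D}{\Gamma}.$$

Delete all runs below spare balls. We claim that each remaining run occurs in the sketch, by induction on depth. Its parent ball has level at most $L$, so that ball has a child run for every label vector. Its own labels, padded with zeros, form such a vector, and it never reaches a halting limit. The child with this vector therefore behaves identically.

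Let $\mathcal T$ consist of the guessed, light, and spare balls of the remaining runs. Following any point down from the root leads to a ball of $\mathcal T$ that absorbs it. Assign each light ball to a cluster of higher level that it meets. Assign each guessed or spare ball to the cluster of its pivot.

Let $F_i$ be the total radius of the spare balls assigned to $Q_i$, and set

$$e_i=2s_{t_i-1}+F_i+\chi_iD_i.$$

Light and spare balls assigned to $Q_i$ have radius at most $e_i$. If $\chi_i=1$, so do the guessed balls, by Observation 2. If $\chi_i=0$, Lemma 4 leaves at most one guessed ball, which we take as the main ball.

Finally, average over $U$. Since $\log_\Gamma(s_{t_i}/D_i)$ is uniform on $[0,1)$, we have $\mathbb Es_{t_i-1}\le D_i/\ln\Gamma$ and

$$\mathbb E\chi_i\le\int_0^1\min\{1,\,5\Gamma^{-y}\ln K\}\,dy\le\frac{1+\ln(5\ln K)}{\ln\Gamma}.$$

Now (2) gives $\mathbb E\sum_ie_i\le\varepsilon D$. □

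Call the sketch *good* if it obeys the size bound of Lemma 2 and $\sum_ie_i\le6\varepsilon D$. It is good with probability at least $2/3$. We abandon any sketch that exceeds the size bound, so the memory bound always holds.

### Extracting a solution

We use one offline result. For $0<\varepsilon\le1/2$, SoR on a metric with $\nu$ points has a deterministic $(1+\varepsilon)$-approximation running in time $\nu^{O(\log(1/\varepsilon))}$ (Feng et al. 2027, Theorem 1.1). It is needed only to make the extraction time polynomial.

**Lemma 7.** *For SoR, a feasible cover can be extracted from a sketch that was not abandoned in time $k^{O(\log(1/\varepsilon))}$. If the sketch is good, the cover costs at most $2\,\mathrm{OPT}+O(\varepsilon)\Lambda$.*

*Proof.* For each cluster $Q_i$ with an assigned ball, let $z_i$ be the pivot of its main ball. If it has no main ball, use the pivot of any ball assigned to it. Then $d(z_i,Q_i)\le e_i$, so $B(z_i,D_i+3e_i)$ dominates every ball assigned to $Q_i$. This gives a certified set of at most $k$ balls, centered at pivots, of cost at most $D+3\sum_ie_i$.

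To find a comparable cover, build a weighted graph. Its vertices are the pivots and $k+1$ copies of each stored trace. Join any two pivots by an edge whose length is their distance. Join a pivot $z$ to each copy of a trace $\tau$ by an edge of length

$$\min_{B(p,R)\in\tau}\big(d(z,p)+R\big).$$

In the shortest-path metric of this graph, the certified balls cover the copies by definition, and they cover the pivots by Observation 1. So the offline algorithm covers the graph with at most $k$ balls of total radius at most $(1+\varepsilon)(D+3\sum_ie_i)$.

Let $\phi$ map each pivot to itself and each copy of $\tau$ to the stored point with trace $\tau$. Move each center $v$ to $\phi(v)$, keeping its radius.

We check that the result covers $X$. Let $x$ have trace $\tau$. Some copy of $\tau$ is not a center, and it lies in a ball $B(v,\rho)$ of the graph solution. Take a shortest path from $v$ to that copy. Map its last vertex to $x$ and its other vertices by $\phi$. Each edge is at least as long as the distance between the images of its ends, so $d(\phi(v),x)\le\rho$.

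The cost bound follows from (1). □

**Theorem 1.** *For fixed $\varepsilon\in(0,1/4]$ and $\eta>0$, there is a randomized one-pass algorithm for SoR that stores $O(k^{1+\eta})$ words and spends $k^{O(1)}$ time per point. It always returns a feasible cover. With probability at least $2/3$, the cover costs at most $(2+\varepsilon)\mathrm{OPT}$. The final extraction uses $k^{O(\log(1/\varepsilon))}$ time and workspace, or alternatively $k^{O(k)}$ time within the stated memory.*

*Proof.* It remains to remove the knowledge of $\Lambda$. We maintain a number $g$, initially 0, and an implicit partition of the points seen into at most $k$ *buckets*. Each bucket stores one representative.

An arriving point joins a bucket whose representative is within distance $g$, if there is one. Otherwise it starts a new bucket. When there are $k+1$ buckets, we replace $g$ by the maximum of $2g$ and the least distance between two representatives. We then keep a maximal set of representatives at pairwise distances above $g$. Each other bucket is merged into a kept one whose representative is within $g$ of its own.

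Since $g$ at least doubles at every change, each point is within $2g$ of its representative. At the last change, some $k+1$ points were at pairwise distances at least $g/2$. Therefore $\mathrm{OPT}\ge g/4$ at all times, and $\mathrm{OPT}\le2kg$ at the end.

We keep one sketch for each power of two $\Lambda\in[g/4,\,kg/\varepsilon)$. When an arrival raises $g$, the sketches that leave this range are dropped. A sketch that enters the range is given the representatives as they were before the arrival, then the arriving point, and then the rest of the stream. Call its input $X_\Lambda$. This input does not depend on any random choice.

Before that arrival we had $g\le\varepsilon\Lambda/k=\lambda$, so each bucket had diameter at most $4\lambda$. Thus adding $4\lambda$ to every radius turns a cover of $X_\Lambda$ into a cover of $X$. Also, moving omitted optimal centers to their representatives shows that

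$$\mathrm{OPT}(X_\Lambda)\le\mathrm{OPT}+4\varepsilon\Lambda. \tag{3}$$

At the end, apply Lemma 7 to every surviving sketch and enlarge the radii as above. Return the cheapest of these covers and the cover by balls of radius $2g$ at the representatives.

If $g=0$, the last cover is optimal. Otherwise, consider the power of two $\Lambda\in[\mathrm{OPT},2\,\mathrm{OPT})$. It satisfies $g/4\le\Lambda<4kg\le kg/\varepsilon$, so its sketch was started and never dropped. By (3), $\mathrm{OPT}(X_\Lambda)\le2\Lambda$. With probability at least $2/3$ this sketch is good, and it then yields cost $(2+O(\varepsilon))\mathrm{OPT}$.

There are $O(\log(2k))$ sketches at any time. Rescaling $\varepsilon$ and $\eta$ gives the stated bounds. For the alternative extraction, enumerate all sets of at most $k$ balls with centers $z$ at pivots and radii of the form $d(z,p)+R$, where $B(p,R)$ is a ball of the sketch. Keep the cheapest certified set. □

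**Corollary 1.** *For fixed $\varepsilon\in(0,1/4]$ and $\eta>0$, offline SoR has a randomized $(2+\varepsilon)$-approximation, with success probability at least $2/3$, running in time $O(nk^{1+\eta})+k^{O(\log(1/\varepsilon))}$.*

*Proof.* The $O(nk)$-time 2-approximation for $k$-center (Gonzalez 1985) determines OPT within a factor of $2k$. Build a sketch of the whole input for each of the $O(\log(2k))$ relevant powers of two, and apply Lemma 7. Inserting a point takes time linear in the size of the sketch. □

**Theorem 2.** *Let $\alpha<2$. A one-pass algorithm that returns an $\alpha$-approximate cover for SoR with probability at least $2/3$ needs $\Omega(n)$ bits on streams of at most $n$ points. This holds even for $k=1$ and for streams drawn from a known metric space on $O(n)$ points.*

*Proof.* In the Index problem, Alice holds a set $A\subseteq\{3,\dots,\nu\}$, and Bob must decide whether his index $j\in\{3,\dots,\nu\}$ lies in $A$. A one-way protocol with success probability $2/3$ needs $\Omega(\nu)$ bits (Kremer, Nisan, and Ron 1999).

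Take the complete bipartite graph on $u_1,\dots,u_\nu$ and $v_1,\dots,v_\nu$, delete the edges $u_iv_i$, and use its shortest-path metric. Distinct points on the same side are at distance 2. The distance $d(u_i,v_j)$ is 1 for $i\ne j$ and 3 for $i=j$.

Alice streams $u_1$, $u_2$, and the points $u_i$ with $i\in A$. She sends the memory to Bob, who streams $v_j$. If $j\notin A$, then $\mathrm{OPT}=1$. If $j\in A$, then $\mathrm{OPT}\ge2$. Whether the reported radius is below 2 therefore solves Index. □

## Fair Sum of Radii

A pivot may belong to a group whose quota is needed elsewhere, so we must replace pivots by nearby points. Chen et al. (2024) search the whole input for replacements. In a stream, the right replacement may have passed before the pivot arrived. In that case, however, the reference center was absorbed by another ball. We use this to merge its cluster into another one, which removes the need for a replacement.

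For a ball of the sketch with pivot $p$ and a number $\sigma$, the corresponding *window* is the set of points of $B(p,\sigma)$ that arrive no earlier than $p$. Each ball gets $O(\log(2k))$ windows. One has $\sigma$ equal to the radius of the ball. The others have $\sigma=(1+\varepsilon)^y\lambda/2\le5\Lambda$, for integers $y\ge0$. We will store only a few points of each window.

The following lemma holds for both constrained problems.

**Lemma 8.** *There are a set $I$ of cluster indices, windows $V_i\ni c_i$, and radii $\rho_i$ for $i\in I$, such that*

$$\sum_{i\in I}\rho_i\le\frac{3+\varepsilon}{2}D+4\sum_ie_i,$$

*and the balls $B(z_i,\rho_i)$, $i\in I$, are certified for every choice of points $z_i\in V_i$.*

*Proof.* Put $w_i=\frac32D_i+2e_i$. Since $r_i\le D_i/2$, the ball $B(c_i,w_i)$ dominates every ball assigned to $Q_i$ in Lemma 6.

Let $b_i\in\mathcal T$ be a ball that absorbs $c_i$. Call $i$ *anchored* if $Q_i$ has a main ball whose pivot arrives no later than $c_i$. Define $f(i)=i$ when $i$ is anchored. Otherwise, let $f(i)$ be the index of the cluster to which $b_i$ is assigned. Each component of the graph with arcs $i\to f(i)$ has exactly one cycle, possibly a loop.

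We claim that every cycle contains an index $i$ that is anchored or has $b_i$ minor. Suppose not. Then for every $i$ on the cycle, $b_i$ is the main ball of $Q_{f(i)}$. In particular, every cluster on the cycle has a main ball; let $p_i$ denote its pivot. The pivot $p_{f(i)}$ arrives no later than $c_i$, which its ball absorbs. Since $i$ is not anchored, $c_i$ arrives strictly before $p_i$. So arrival times strictly decrease around the cycle, which is impossible.

Choose one such index on each cycle as the *leader* of its component, and let $I$ be the set of leaders. For a leader $i$, define $V_i$ as follows.

- **If $i$ is anchored,** take the window of its main ball with the least value $\sigma=(1+\varepsilon)^y\lambda/2$ that is at least $D_i/2$. This window contains $c_i$, and $\sigma\le(1+\varepsilon)D_i/2$. The ball of radius $D_i+2e_i$ at the main pivot dominates all balls assigned to $Q_i$. Hence so does $B(z,w_i+\varepsilon D_i/2)$, for every $z\in V_i$.
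- **Otherwise $b_i$ is minor.** Take the window of $b_i$ with its own radius, which is at most $e_{f(i)}$. This window contains $c_i$, and every $z\in V_i$ is within $2e_{f(i)}$ of $c_i$. Hence $B(z,w_i+2e_{f(i)})$ dominates all balls assigned to $Q_i$.

Now let $j\ne i$ lie in the component $C$ of the leader $i$. It is not anchored, since an anchored index forms a loop and is its own leader. Suppose $B(z,\rho)$ dominates the balls assigned to $Q_{f(j)}$. Then it contains $b_j$, and hence $c_j$. So $B(z,\rho+w_j)$ dominates the balls assigned to $Q_j$.

Apply this step inductively along the paths that lead to $i$. It shows that the radius

$$\rho_i=\sum_{j\in C}w_j+\varepsilon D_i/2+2e_{f(i)}$$

suffices to dominate all balls assigned to clusters of $C$. Thus every ball of $\mathcal T$ is dominated. Since $f(i)\in C$, summing over components gives the stated bound. □

**Theorem 3.** *For fixed $\varepsilon,\eta>0$, there is a randomized one-pass algorithm for FairSoR that stores $O(mk^{1+\eta})$ words and spends $k^{O(1)}$ time per point. After $k^{O(k)}$ time of final processing within this memory, it returns a feasible cover. With probability at least $2/3$, the cover costs at most $(3+\varepsilon)\mathrm{OPT}$.*

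*Proof.* In each window, store the first point of every group with positive quota. There are at most $\min\{m,k\}$ such groups. In Lemma 8 we can then take $z_i$ to be a stored point from the same group as $c_i$. These centers respect the quotas. For a good sketch, their cost is at most $3\,\mathrm{OPT}+O(\varepsilon)\Lambda$, by (1).

We find a cheapest certified feasible solution with stored centers by enumeration. Only radii of the form $d(z,p)+R$ need to be tried, so there are $k^{O(k)}$ candidates.

To remove the knowledge of $\Lambda$, use the buckets of Theorem 1. Each bucket now also keeps one point of every positive-quota group that occurs in it. A new sketch is started on all the kept points. Inequality (3) still holds, because an omitted center can move to a kept point of the same group and bucket. The bound $\mathrm{OPT}\ge g/4$ also still holds.

At the end, we additionally solve the instance on the kept points exactly, by enumeration, and add $4g$ to each radius. This gives a feasible cover of $X$ with cost at most $\mathrm{OPT}+8kg$. We return the cheapest cover found.

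If $g=0$, the additional cover is optimal. Otherwise, let $\Lambda\in[\mathrm{OPT},2\,\mathrm{OPT})$ be a power of two. If $\Lambda<kg/\varepsilon$, its sketch gives cost $(3+O(\varepsilon))\mathrm{OPT}$ with probability at least $2/3$. If $\Lambda\ge kg/\varepsilon$, the additional cover costs at most $(1+16\varepsilon)\mathrm{OPT}$. Rescale $\varepsilon$ and $\eta$. □

**Theorem 4.** *Let $\alpha<3$. A one-pass algorithm that returns an $\alpha$-approximate cover for FairSoR with probability at least $2/3$ needs $\Omega(n)$ bits, even for two groups with quota one each.*

*Proof.* Use the stream of Theorem 2, preceded by a point $o$ at distance 10 from all others. The first group consists of $o$ and the points $u_i$. The second consists of $v_j$.

If $j\notin A$, the balls $B(o,0)$ and $B(v_j,1)$ form a feasible cover. Now suppose $j\in A$. Any cover of cost below 10 must use $o$ as its center from the first group. Then $v_j$ must cover $u_j$, at cost at least 3. Whether the reported cost is below 3 solves Index. □

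## Matroid Sum of Radii

Quotas define a partition matroid, so Theorem 4 also applies to MatSoR. For the algorithm, we replace "one point of each group" by a maximal independent set. The following standard exchange property justifies this.

**Observation 3.** *Let the distinct points $c_i$, $i\in I$, form an independent set, and let each $c_i$ lie in the span of a set $A_i$. Then there are distinct points $z_i\in A_i$ that form an independent set.*

*Proof.* Replace the points one at a time. Let $S$ be the current independent set. The point $c_i$ is not spanned by $S\setminus\{c_i\}$, so some $z_i\in A_i$ is not spanned by it either. Replacing $c_i$ by $z_i$ preserves independence and size. □

**Theorem 5.** *For fixed $\varepsilon,\eta>0$, there is a randomized one-pass algorithm for MatSoR, for any matroid of rank $k$ given by an independence oracle, that stores $O(k^{2+\eta})$ words and spends $k^{O(1)}$ time per point. After $k^{O(k)}$ time of final processing within this memory, it returns a feasible cover. With probability at least $2/3$, the cover costs at most $(3+\varepsilon)\mathrm{OPT}$.*

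*Proof.* In each window, greedily maintain a maximal independent subset. It has at most $k$ points and spans the window. Observation 3 then gives independent stored centers $z_i\in V_i$ in Lemma 8.

Likewise, each bucket keeps its representative and a maximal independent subset. When buckets merge, we take a maximal independent subset of the union of their stored sets. Every point remains spanned by the stored set of its bucket. By Observation 3, all omitted optimal centers can be moved to kept points of their own buckets while preserving independence. This gives (3), and it gives the bound $\mathrm{OPT}+8kg$ for the additional cover.

The rest of the proof of Theorem 3 applies unchanged. □

Quadratic memory is necessary here. Kale (2019) proved that, for arbitrarily large $\Delta$, a randomized one-pass algorithm with ratio below $\Delta$ for center clustering under a partition matroid of rank $k$ needs $\Omega(k^2)$ bits. The centers of an $\alpha$-approximation for MatSoR form an $\alpha k$-approximation for that problem. So the same lower bound holds for MatSoR, for every $\alpha$.

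## Conclusion

For randomized one-pass algorithms that report a cover and use sublinear memory, the approximation threshold is 2 for SoR and 3 for FairSoR and MatSoR. One sketch approaches all three thresholds, with memory polynomial in $k$ and independent of the length and aspect ratio of the stream.

Several questions remain. Our constants are far too large for practice, and we do not know whether $k\cdot\mathrm{poly}(1/\varepsilon)$ words suffice for SoR. We also do not know whether the same bounds can be achieved deterministically.
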